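\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\done}{\begin{flushright}$\blacksquare$\end{flushright}}

\title{A short proof of a corrected greedy guarantee\\ for the R2 utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

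\begin{document}
\maketitle

\begin{abstract}
Greedy Bayesian optimisation approximates a Pareto front one point at a
time, by maximising an estimate of the gain in some utility. The main result
of Tu, Kantas, Lee and Shafei is a performance bound for this strategy which
covers every R2 utility. In this paper, we show that this bound is false as
printed: its Monte Carlo term is too small, for two separate reasons. We
correct that term and give a short, self-contained proof of the resulting
bound, using one deterministic recursion and one concentration inequality.
The approximation factor and the model error are unchanged. When the
acquisition function is computed exactly, we obtain the original statement
in full.
\end{abstract}

\section{Introduction}
A decision maker who faces several competing objectives usually wants a
short list of good compromises. An R2 utility scores such a list by drawing
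a preference at random and asking how well the best entry serves it. When
evaluations are costly, it is natural to grow the list greedily with the
help of a surrogate model. One then wants to know how much is lost to the
greedy rule, to the model, and to the Monte Carlo estimates used along the
way.

Tu, Kantas, Lee and Shafei address this question in their main result, the
approximate AEUI guarantee \cite[Proposition 4.2]{tu}. Our aim is a simpler
proof of this guarantee. We do not prove it exactly as printed, and no such
proof exists, because the statement has counterexamples. We prove it with
two changes to the Monte Carlo term, and we show that neither change can be
dropped. The argument requires no result on submodular functions and uses
nothing that is proved in \cite{tu}. Its ingredients are classical and are
credited in Section~\ref{sec:discussion}. We are not aware of an earlier
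correction, or of any other proof of the guarantee.

\subsection{Structure of the paper}
In Section~\ref{sec:prelim}, we fix the notation and the assumptions. In
Section~\ref{sec:guarantee}, we recall the original bound, give the two
counterexamples, state the corrected bound and compare it with earlier work.
Section~\ref{sec:summary} closes with a summary. The proofs are collected in
Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}
Let $f:\X\to\R^M$ be an objective function on $\X\subseteq\R^D$, let
$\{s_\bt:\R^M\to\R\}_{\bt\in\Theta}$ be a family of scalarisation functions,
and let $p(\bt)$ be a distribution on $\Theta$. The associated R2 utility is
\[
U(Y)=\E_{p(\bt)}[S_\bt(Y)],\qquad
S_\bt(Y)=\sup_{\y\in Y}s_\bt(\y),\qquad S_\bt(\emptyset)=0.
\]
We fix a number of rounds $N\ge1$, a cardinality $P\ge1$ and a failure
probability $\delta\in(0,1)$, and we compete with
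$U_P^*=\sup_{Z\subseteq\X,\,|Z|\le P}U(f(Z))$. We write $a_+=\max(a,0)$ and
set $0^0=1$. As in \cite{tu}, the suprema that occur are taken to be
measurable, and the maximisers required by the algorithm are taken to exist.

\paragraph{Bayesian optimisation.}
After $n$ rounds, we hold the inputs $X_n=\{\x_1,\dots,\x_n\}$, a data set
$\D_n$ and a surrogate model $p(\hat f|\D_n)$. We are also given
non-negative adjustment functions $\A_\beta(\cdot|\D_n)$ for
$\beta\in(0,1)$. The following conditions are Assumptions 4.1--4.3 of
\cite{tu}.

\begin{assumption}[Boundedness]
\label{ass:bounded}
For some $C>0$, the values $s_\bt(f(\x))$ lie in $[0,C]$ for all $\x$ and
$\bt$. Almost every draw $\hat f$ from each surrogate model has the same
property.
\end{assumption}

\begin{assumption}[Model concentration]
\label{ass:model}
For each $n$ and each $\beta\in(0,1)$, with probability at least $1-\beta$,
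\begin{equation}
\label{eqn:model}
\bigl|U(f(X_n\cup\{\x\}))-\E_{p(\hat f|\D_n)}[U(\hat f(X_n\cup\{\x\}))]\bigr|
\le\A_\beta(\x|\D_n)\quad\text{for all }\x\in\X.
\end{equation}
\end{assumption}

\paragraph{Acquisition functions.}
The adjustment is used at the level $\beta=\delta/(6N)$, so we abbreviate
$A_n(\x)=\A_{\delta/(6N)}(\x|\D_n)$. For $B\subseteq\X$, define the
scalarised gain
\[
G_n(B)=\bigl(S_\bt(\hat f(B))-S_\bt(\hat f(X_n))\bigr)_+
=S_\bt(\hat f(X_n\cup B))-S_\bt(\hat f(X_n)),
\]
which is a function of the pair $(\bt,\hat f)$. Let $\E_n$ denote the
expectation over independent $\bt\sim p(\bt)$ and
$\hat f\sim p(\hat f|\D_n)$, with $\D_n$ held fixed. Given $\D_n$, draw
independent samples $\bt_1,\dots,\bt_J$ and $\hat f_1,\dots,\hat f_H$ from
these distributions, and let $\Eh_n$ denote the average over all $JH$ pairs
$(\bt_j,\hat f_h)$. The adjusted expected utility improvement (AEUI) and its
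estimate are
\[
\alpha_n(\x)=\E_n[G_n(\{\x\})]+A_n(\x),\qquad
\hat\alpha_n(\x)=\Eh_n[G_n(\{\x\})]+A_n(\x).
\]
Starting from $X_0=\emptyset$, the \emph{exact} strategy takes $\x_{n+1}$ to
be any maximiser of $\alpha_n$, whilst the \emph{approximate} strategy takes
any maximiser of $\hat\alpha_n$. We put $m=\min(J,H)$. If one of the two
expectations is computed exactly, its sample size is read as infinite.

\section{Theoretical guarantee}
\label{sec:guarantee}
\subsection{Original statement}
Proposition 4.2 of \cite{tu} asserts that, under these assumptions, the
approximate strategy satisfies
\begin{equation}
\label{eqn:original}
U(f(X_N))\ge(1-e^{-N/P})\,U_P^*-\epsilon_1-\epsilon_2
\end{equation}
with probability $1-\delta$. The Monte Carlo error and the model error are
\begin{align}
\epsilon_1&=\sum_{n=1}^N C_{n-1}\sqrt{\frac2m\log\frac{12N}{\delta}}\,
\Bigl(1-\frac1P\Bigr)^{N-n},\notag\\
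\epsilon_2&=2\sum_{n=1}^N A_{n-1}(\x_n)\,e^{-(N-n)/P},\label{eqn:eps2}
\end{align}
where $C_0=C$ and $C_n=\sup_\bt\E_{p(\hat f|\D_n)}[G_n(\X)]$ for $n\ge1$.

The argument in \cite{tu} has two gaps. It applies Hoeffding's inequality at
$\x_{n+1}$, although this input is chosen using the same samples. It also
uses $C_n$, which bounds a mean, where that inequality needs a bound on a
range. Each gap leads to a counterexample.

\begin{example}[Overfitting the samples]
\label{eg:overfit}
Let $J=H\ge100$ and $M=4J$. Let $\theta$ be uniform on $\{1,\dots,M\}$ and
use the linear scalarisations $s_\theta(\y)=y^{(\theta)}$. Let
$\X\subset\R^M$ consist of $(0.9,\dots,0.9)$ and all binary vectors with
exactly $J$ ones. Take $f(\x)=\x$, the perfect model $\hat f=f$ and zero
adjustment. Both assumptions hold with $C=1$. Set $N=P=1$ and $\delta=1/2$.

Whatever the samples are, some binary vector in $\X$ has a one in every
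sampled coordinate. Its estimated utility is $1>0.9$. Hence $\x_1$ is
binary, and $U(f(X_1))=1/4$ with probability one. However, the right-hand
side of \eqref{eqn:original} is
\[
0.9\,(1-e^{-1})-\sqrt{2\log(24)/J}>0.31 .
\]
This instance also refutes the approximate greedy guarantee
\cite[Proposition 4.1]{tu}, which has $\log 8$ in place of $\log 24$.
\end{example}

\begin{example}[Missing a rare gain]
\label{eg:rare}
Let $M=1$, $U(Y)=\max Y$, $\X=\{a,b\}$ and $q=10^{-5}$, with $f(a)=0$ and
$f(b)=q$. In every round, let the model have $\hat f(a)=0$ and
$\hat f(b)\sim\textnormal{Bernoulli}(q)$, and let the adjustment be $q/10$
at $a$ and zero at $b$. The expected utility of every set equals its true
utility, so both assumptions hold with $C=1$. Set $N=2$, $P=1$, $J=H=100$
and $\delta=1/2$.

With probability $(1-q)^{200}\ge0.998$, every sample of $\hat f(b)$ is zero.
In that case $a$ is chosen twice, so $U(f(X_2))=0$ and $C_1=q$. However, the
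right-hand side of \eqref{eqn:original} is then
\[
q\Bigl(1-e^{-2}-\sqrt{2\log(48)/100}-\tfrac15(1+e^{-1})\Bigr)>0.31\,q .
\]
\end{example}

\subsection{Corrected statement}
The first example calls for a measure of the size of the input space, and
the second calls for a bound on the range of the gains.

\begin{definition}[Size and range]
\label{def:size}
For $\eta\ge0$, let $K_n(\eta)$ be the least number of sets needed to cover
$\X$ when each set $B\subseteq\X$ in the cover must satisfy
\begin{equation}
\label{eqn:cover}
\E_n\bigl[S_\bt(\hat f(B))-s_\bt(\hat f(\x))\bigr]\le\eta
\quad\text{for all }\x\in B.
\end{equation}
Let $R_n\le C$ be the essential supremum of $G_n(\X)$ over $(\bt,\hat f)$,
given $\D_n$.
\end{definition}

For a finite input space, the cover by singletons gives $K_n(0)\le|\X|$. We
state the corrected bound in Theorem~\ref{thm:main} and prove it in
Appendix~\ref{app:main}.

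\begin{theorem}[AEUI guarantee]
\label{thm:main}
Suppose that Assumptions~\ref{ass:bounded} and~\ref{ass:model} hold, and fix
$\eta\ge0$. Then, with probability at least $1-\delta$,
\[
U(f(X_N))\ge(1-e^{-N/P})\,U_P^*-\tilde\epsilon_1-\epsilon_2,
\]
where $\epsilon_2$ is the original model error \eqref{eqn:eps2}. For the
exact strategy, $\tilde\epsilon_1=0$. For the approximate strategy,
\[
\tilde\epsilon_1=P\eta+\sum_{n=1}^N R_{n-1}
\sqrt{\frac2m\log\frac{2NK_{n-1}(\eta)}{\delta}}\,
\Bigl(1-\frac1P\Bigr)^{N-n},
\]
which is read as infinite if some $K_{n-1}(\eta)$ is infinite.
\end{theorem}

\paragraph{Necessity of the changes.}
In Example~\ref{eg:overfit}, we have $R_0=1$ and $\log|\X|\le4J\log2$.
Letting $J\to\infty$ shows that $\log K_n(0)$ cannot be replaced by any
function of smaller order. In particular, no change of constants rescues
\eqref{eqn:original}. In Example~\ref{eg:rare}, we have $K_n(0)\le2$, so our
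logarithm is smaller than the original one. That example therefore shows
that $R_n$ cannot be replaced by $C_n$.

The next two remarks are proved in Appendix~\ref{app:remarks}.

\begin{remark}[Expected regret]
\label{rem:bernstein}
A small value of $C_n$ can still be exploited. With
$\ell_n=\log(2NK_n(\eta)/\delta)$, the theorem remains true when every term
$R_n\sqrt{2\ell_n/m}$ is replaced by
$\sqrt{2R_nC_n\ell_n/m}+R_n\ell_n/(3m)$.
\end{remark}

\begin{remark}[Reused samples]
\label{rem:reuse}
Suppose that $\X$ is finite and that $\bt_1,\dots,\bt_J$ are drawn once and
kept for all rounds. Then the theorem holds with $\eta=0$ and with
$|\X|^{n+1}$ in place of $K_n(0)$.
\end{remark}

\subsection{Special cases}
\paragraph{Exact acquisition.}
For the exact strategy, Theorem~\ref{thm:main} is precisely the bound
claimed in \cite{tu}, on an arbitrary input space. Taking $\hat f=f$ and
zero adjustment gives the classical greedy guarantee
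$U(f(X_N))\ge(1-e^{-N/P})U_P^*$, which appears as \cite[Theorem 4.1]{tu}.

\paragraph{Single function estimates.}
If the surrogate is a point mass, as it is for the upper confidence bound
and approximate greedy strategies, then $R_n\le C_n$. On a finite input
space, the original bound \eqref{eqn:original} therefore becomes true once
$12N$ is replaced by $2N|\X|$ inside the logarithm.

\paragraph{Continuous input spaces.}
Suppose that $\X\subseteq[0,1]^D$ and that $\x\mapsto s_\bt(\hat f(\x))$ has
a Lipschitz constant, in the maximum norm, whose mean under $\E_n$ is at
most $L>0$. Covering $\X$ by cubes of side at most $\eta/L$ gives
$K_n(\eta)\le\lceil L/\eta\rceil^D$. With $\eta=C/\sqrt m$, we obtain
\[
\tilde\epsilon_1\le\frac{PC}{\sqrt m}
\Bigl(1+\sqrt{2\log(2N/\delta)+2D\log\lceil L\sqrt m/C\rceil}\Bigr).
\]
Hence the Monte Carlo error still vanishes as the sample sizes grow.

\subsection{Discussion}
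\label{sec:discussion}
\paragraph{Comparison of the proofs.}
The argument in \cite{tu} first proves submodularity by a case analysis and
then telescopes over an optimal set. We replace both steps by the
observation that a maximum of non-negative numbers is at most their sum.
That argument then interleaves six two-sided concentration bounds per round
with the greedy step. Here the greedy step is deterministic, and sampling
enters through a single number: the amount by which the chosen input fails
to maximise $\alpha_n$. One one-sided inequality bounds this number for both
kinds of sample at once. This also gives the leading constant printed in
$\epsilon_1$, whereas the calculation in \cite{tu} ends with $2\epsilon_1$.

\paragraph{Greedy algorithms.}
The recursion that we use is that of Nemhauser, Wolsey and Fisher
\cite{nwf}. An R2 utility is a facility location objective, and our
inequality \eqref{eqn:maxsum} is essentially the bound that Cornu\'ejols,
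Fisher and Nemhauser \cite{cfn} used for such objectives. Streeter and
Golovin \cite{sg} allowed additive errors in the greedy steps. The loss of
twice the adjustment is the usual optimism argument \cite{srinivas}, which
was combined with greedy selection by Yue and Guestrin \cite{yg} and by
Chen, Krause and Karbasi \cite{ckk}.

\paragraph{Sample average approximation.}
Comparing every candidate with one fixed competitor, at a cost logarithmic
in the number of candidates, follows Kleywegt, Shapiro and Homem-de-Mello
\cite{ksh}. Takeno \cite{takeno} likewise takes a union bound over a finite
domain for a Monte Carlo acquisition function. The covers in
Definition~\ref{def:size} are a one-sided form of bracketing \cite{vw}, and
Example~\ref{eg:overfit} adapts the standard overfitting example from
learning theory. The inequality for double averages and its proof are due to
Hoeffding \cite[Section 5]{hoeffding}.

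\section{Summary and future work}
\label{sec:summary}
We showed that the approximate AEUI guarantee needs two corrections, and we
derived the corrected bound from two short lemmas. The greedy factor and the
model error of \cite{tu} are unaffected. One setting that we have not
covered is an infinite input space on which the same scalarisation samples
are kept for the whole run. It would be useful to find natural conditions on
the surrogate model which give a bound there.

\appendix
\section{Proof of results}
\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Define the acquisition gap
$\gamma_n=\sup_{\z\in\X}\alpha_n(\z)-\alpha_n(\x_{n+1})\ge0$. The first
lemma is deterministic and holds however the inputs are chosen.

\begin{lemma}
\label{lem:path}
If \eqref{eqn:model} holds with $\beta=\delta/(6N)$ for $n=0,\dots,N-1$, and
the gaps are finite, then
\[
U(f(X_N))\ge(1-e^{-N/P})\,U_P^*
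-\sum_{n=1}^N\bigl(2A_{n-1}(\x_n)+\gamma_{n-1}\bigr)\Bigl(1-\frac1P\Bigr)^{N-n}.
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:path}.}
Fix $Z\subseteq\X$ with $1\le|Z|\le P$ and put $r_n=U(f(Z))-U(f(X_n))$. Let
$g_n(\x)=U(f(X_n\cup\{\x\}))-U(f(X_n))$ be the true gain. Bounding a maximum
by a sum of positive parts gives
\begin{equation}
\label{eqn:maxsum}
r_n\le\E_{p(\bt)}\Bigl[\sum_{\z\in Z}\bigl(s_\bt(f(\z))-S_\bt(f(X_n))\bigr)_+\Bigr]
=\sum_{\z\in Z}g_n(\z)\le P\sup_\X g_n .
\end{equation}
With the constant $c_n=\E_n[S_\bt(\hat f(X_n))]-U(f(X_n))$, condition
\eqref{eqn:model} reads $g_n\le\alpha_n+c_n\le g_n+2A_n$ on $\X$. Therefore
\[
\frac{r_n}{P}\le\sup_\X\alpha_n+c_n
=\alpha_n(\x_{n+1})+c_n+\gamma_n
\le g_n(\x_{n+1})+2A_n(\x_{n+1})+\gamma_n .
\]
As $g_n(\x_{n+1})=r_n-r_{n+1}$, this says that
\[
r_{n+1}\le\Bigl(1-\frac1P\Bigr)r_n+2A_n(\x_{n+1})+\gamma_n .
\]
Iterate from $r_0=U(f(Z))\ge0$, use $(1-1/P)^N\le e^{-N/P}$, and take the
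supremum over $Z$.
\done

\paragraph{Hoeffding's two-sample inequality.}
Condition on $\D_n$. If $W=W(\bt,\hat f)$ lies in $[-R,R]$ almost surely,
then for every $\ell>0$,
\begin{equation}
\label{eqn:hoeffding}
\mathbb{P}\Bigl[\Eh_n[W]-\E_n[W]>R\sqrt{2\ell/m}\Bigr]\le e^{-\ell}.
\end{equation}
We recall the argument from \cite[Section 5]{hoeffding}. The case $R=0$ is
trivial, and by symmetry we may take $J\le H$. Then $\Eh_n[W]$ is the mean
of the $H$ diagonal averages $T_k=\frac1J\sum_{j=1}^JW(\bt_j,\hat f_{j+k})$,
where $j+k$ is read modulo $H$. Each $T_k$ averages $m$ independent copies
of $W$. By convexity and then Hoeffding's lemma,
\begin{equation}
\label{eqn:mgf}
\E\bigl[e^{\lambda(\Eh_n[W]-\E_n[W])}\bigr]
\le\E\bigl[e^{\lambda(T_1-\E_n[W])}\bigr]\le e^{\lambda^2R^2/(2m)}.
\end{equation}
Markov's inequality with $\lambda=\sqrt{2m\ell}/R$ gives
\eqref{eqn:hoeffding}. If one expectation is computed exactly, then
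$\Eh_n[W]$ is already an average of $m$ independent terms in $[-R,R]$, and
the convexity step is not needed.

\begin{lemma}
\label{lem:gap}
Condition on $\D_n$, suppose that $K_n(\eta)<\infty$, and let
$\beta\in(0,1)$. For the approximate strategy, with probability at least
$1-\beta$,
\[
\gamma_n\le\eta+t,\qquad\text{where }
t=R_n\sqrt{\frac2m\log\frac{K_n(\eta)}{\beta}} .
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:gap}.}
Before the samples are drawn, fix an input $\z\in\X$ and a cover of $\X$ by
$K_n(\eta)$ sets satisfying \eqref{eqn:cover}. For each set $B$ in the
cover, let $W_B=G_n(B)-G_n(\{\z\})$. Both gains lie between $0$ and
$G_n(\X)$, so $|W_B|\le G_n(\X)\le R_n$ almost surely. By
\eqref{eqn:hoeffding} and the union bound, with probability at least
$1-\beta$ we have $\Eh_n[W_B]\le\E_n[W_B]+t$ for every $B$ in the cover.

On this event, write $\x=\x_{n+1}$ and take a set $B$ in the cover which
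contains $\x$. Since
$0\le G_n(B)-G_n(\{\x\})\le S_\bt(\hat f(B))-s_\bt(\hat f(\x))$, we have
\begin{align*}
0\le\hat\alpha_n(\x)-\hat\alpha_n(\z)
&\le\Eh_n[W_B]+A_n(\x)-A_n(\z)\\
&\le\E_n[W_B]+A_n(\x)-A_n(\z)+t
\le\alpha_n(\x)-\alpha_n(\z)+\eta+t,
\end{align*}
where the last step uses \eqref{eqn:cover}. Thus, for each fixed $\z$, the
event $\{\alpha_n(\z)-\alpha_n(\x_{n+1})>\eta+t\}$ has probability at most
$\beta$. Along a sequence of inputs $\z$ for which $\alpha_n(\z)$ increases
to its supremum, these events increase to $\{\gamma_n>\eta+t\}$.
\done

\paragraph{Conclusion of the proof.}
By Assumption~\ref{ass:model}, condition \eqref{eqn:model} holds at the
level $\delta/(6N)$ in all $N$ rounds, except with probability $\delta/6$.
For the exact strategy, every $\gamma_n$ is zero. For the approximate
strategy, Lemma~\ref{lem:gap} with $\beta=\delta/(2N)$ bounds $\gamma_n$ in
all rounds with finite $K_n(\eta)$, except with probability $\delta/2$. If
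some $K_n(\eta)$ is infinite, there is nothing to prove. Substitute these
bounds into Lemma~\ref{lem:path}, and use $\sum_{n=1}^N(1-1/P)^{N-n}\le P$
for the terms in $\eta$ and $1-1/P\le e^{-1/P}$ for the adjustments.
\done

\subsection{Proof of Remarks~\ref{rem:bernstein} and~\ref{rem:reuse}}
\label{app:remarks}
For Remark~\ref{rem:bernstein}, we use Bernstein's inequality in the
following form \cite[Sections 2.4 and 2.8]{blm}. If $T$ averages $m$
independent copies of a variable $W$ with $|W|\le R$ and $\E[W^2]\le v$,
then
\[
\log\E\bigl[e^{\lambda(T-\E[W])}\bigr]\le\frac{\lambda^2v}{2(m-\lambda R/3)}
\qquad\text{for }0<\lambda<3m/R,
\]
and any variable whose log moment generating function obeys this bound
exceeds $\sqrt{2v\ell/m}+R\ell/(3m)$ with probability at most $e^{-\ell}$.
The first inequality in \eqref{eqn:mgf} transfers the bound to
$\Eh_n[W]-\E_n[W]$. In Lemma~\ref{lem:gap}, we have
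$\E_n[W_B^2]\le R_n\E_n[G_n(\X)]\le R_nC_n$. We may therefore take
$v=R_nC_n$ and redefine $t$ accordingly. The rest of the proof is unchanged.

For Remark~\ref{rem:reuse}, generate the observation noise and the model
samples from random seeds which, together with $f$ and $\D_0$, are
independent of $\bt_1,\dots,\bt_J$. For each fixed sequence of $n$ queries,
the data set that it would produce is independent of these scalarisation
samples. Lemma~\ref{lem:gap} thus applies to that data set, with $\eta=0$
and $\beta=\delta/(2N|\X|^n)$. A union bound over the $|\X|^n$ sequences
covers the sequence that is actually queried. Lemma~\ref{lem:path} is
deterministic, so the proof concludes as before.
\done

\end{document}
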